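# Optimal Probabilistic Kernel Functions for Angle Testing with Query-Time Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The reference-angle kernel of Lu, Xiao and Ishikawa tests the angle between a query and a compressed vector against a threshold chosen at query time. It has the same angular resolution at every threshold. We ask how much storage an arbitrary kernel needs to have resolution $\sigma(\theta)/\sqrt d$ at all thresholds $\theta$ simultaneously, for a prescribed function $\sigma$. As the dimension $d$ grows, we prove that an explicit integral $\Lambda(\sigma)$ is a lower bound on the storage per coordinate. When finite, this bound is attained if and only if $\sigma^2$ is an operator monotone function of $\tan^2\theta$. This class contains constant, power-law, and mixed absolute–relative tolerances. The optimal kernels replace the reference vector by a reference ellipsoid and take $o(d)$ time per test. Their saving over every reference-angle kernel can be an arbitrarily large factor. For all other $\sigma$, we determine the optimal storage within a factor of two.

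## 1 Introduction

Similarity search often discards a candidate after a cheap test of whether its angle to the query is below a threshold. The threshold depends on the best results found so far, so it is unknown when the data are compressed. One sketch must therefore serve all thresholds. The required accuracy may also vary with the threshold: a relative error guarantee, for example, demands a finer test at smaller angles.

We allow any kernel of the following form. Using a shared random seed, an encoder maps $v\in\mathbb S^{d-1}$ to one of $M_d$ sketches. A decoder computes $K(q,v)\in[-1,1]$ from the seed, the sketch and the query $q\in\mathbb S^{d-1}$. The *rate* is $\limsup_{d\to\infty}d^{-1}\ln M_d$, in nats per coordinate. We write $\phi$ for the angle between $q$ and $v$, and $\Phi$ for the standard normal CDF. A *profile* is a continuous function $\sigma:(0,\pi/2)\to(0,\infty)$.

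**Problem 1.1 (One kernel for all thresholds).** Given a profile $\sigma$, find a kernel of least rate such that

$$
\begin{aligned}
\mathbb P[K(q,v)\ge\cos\theta]&\ge\Phi\big(\sqrt d\,(\theta-\phi)/\sigma(\theta)\big)-o(1)&&\text{if }\phi\le\theta,\\
\mathbb P[K(q,v)\ge\cos\theta]&\le\Phi\big(\sqrt d\,(\theta-\phi)/\sigma(\theta)\big)+o(1)&&\text{if }\phi>\theta,
\end{aligned}\tag{1}
$$

uniformly over all pairs $(q,v)$ and over $\theta$ in compact subsets of $(0,\pi/2)$.

Lu, Xiao and Ishikawa (2026) rotate $v$ by a Haar matrix $H$ and find the closest point $Z$ of a finite set $S\subset\mathbb S^{d-1}$. Their kernel is $K_S^2(q,v)=\langle Hq,Z\rangle/\cos\psi$, where the *reference angle* $\psi$ is the angle between $Hv$ and $Z$. Their thresholding guarantee is the following.

**Lemma 1.2 (Lu, Xiao and Ishikawa, Lemma 4.3 and its proof).** Let $d\ge3$ and condition on $\psi\in(0,\pi/2)$. Then $\mathbb P[K_S^2\ge\cos\theta]\ge1/2$ for $\phi\le\theta$. For $\phi>\theta$, this probability is the CDF of $\mathrm{Beta}(\frac{d-2}2,\frac{d-2}2)$ at

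$$\frac12-\frac{\cos\theta-\cos\phi}{2\sin\phi\tan\psi}.$$

At $\phi=\theta+x/\sqrt d$, the last probability tends to $\Phi(-x/\tan\psi)$. Thus the profile of $K_S^2$ is the constant $\tan\psi$. A better configuration $S$ lowers this constant, but cannot move accuracy from one threshold to another. The lemma also leaves open what other kernels can achieve.

Two observations let us address both points. First, an anisotropic quantization error can be reweighted at query time, differently for each angle. Second, accuracy at angle $\theta$ forces the sketch to carry information at the Gaussian noise level $\frac12\tan^2\theta$, and the costs of different noise levels add up. The results are as follows.

(1) We construct reference-ellipsoid kernels and compute their profiles (Lemma 4.3). They are evaluated by table lookups (Lemma 5.1).

(2) We prove a lower bound $\Lambda(\sigma)$ for all kernels, and characterize exactly the profiles for which it is attained. The ellipsoid kernels attain it whenever any kernel does (Theorem 4.2).

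(3) We determine the optimal rate for every profile within a factor of two (Theorem 4.2).

(4) We give natural tolerances that have a finite optimal rate, but that $K_S^2$ cannot meet at any finite rate (Corollary 6.1).

## 2 Related Work

The kernel $K_S^2$ generalizes the estimator of RaBitQ (Gao and Long, 2024), and a test of the same form is used in the graph index of Lu et al. (2026). Ann, Lee and Oh (2026) study block codebooks for such rotation-based quantizers. Alon and Klartag (2017) found the size of additive-error inner product sketches up to constant factors.

The closest sharp result concerns the worst-case mean squared error of an inner product estimate. At rate $R$, it is asymptotic to $1/(d(e^{2R}-1))$. The upper bound is due to Ordentlich and Polyanskiy (2024), and the converse for arbitrary decoders to Balasubramanian, Bhandari and Kasiviswanathan (2026). That converse, like ours, feeds the decoder a Gaussian perturbation of the data vector and integrates by parts. It controls the largest error over all angles. Our bound controls the whole error curve and implies theirs.

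Hadar, Liu, Polyanskiy and Shayevitz (2019) bound the communication needed to estimate a correlation, both globally and near one known value. In the latter case they save bits by binning, following Wyner and Ziv (1976). Ingber, Courtade and Weissman (2015) study one fixed similarity threshold with no false negatives. Boufounos, Rane and Mansour (2017) design embeddings whose accuracy depends on the distance.

Several of our ingredients are classical. Unequal precision across subspaces comes from transform coding. Li, Hastie and Church (2006) used known norms to reduce the variance of random projections. Our decoder is a one-step estimator in the sense of Le Cam, started from SimHash (Charikar, 2002). The factor-two upper bound adapts the layered code of Heegard and Berger (1985).

## 3 A Reference-Ellipsoid Kernel Function

A *spectrum* consists of numbers $\lambda_1,\dots,\lambda_N>0$ and weights $p_1,\dots,p_N>0$ summing to one. A bar denotes the $p$-weighted average, and we require $\bar\lambda<1$.

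Fix orthogonal projections $P_1,\dots,P_N$ with $\sum_cP_c=I$ and $\operatorname{tr}P_c/d\to p_c$. Fix also a vector $z$ with $P_1z=z$ and $\|z\|^2=1-\bar\lambda$. The sketch of $v$ names an orthogonal matrix $Q$ such that $x=Qv$ satisfies, in probability,

$$\langle x,z\rangle\to1-\bar\lambda,\qquad \|P_c(x-z)\|^2\to p_c\lambda_c. \tag{2}$$

Section 5 specifies these objects. The sketch also holds $\langle x,z\rangle$ and all $\|P_cx\|^2$, rounded to multiples of $1/d$. Finally, it holds the signs of $\lceil d^{2/3}\rceil$ independent Gaussian projections of $v$.

The decoder forms a pilot angle $\alpha$, equal to $\pi$ times the fraction of these signs on which $q$ and $v$ disagree. It then sets

$$a_c=\frac{\lambda_c\cos\alpha}{2\lambda_c\cos^2\alpha+\sin^2\alpha},\qquad b_c=1-2a_c\cos\alpha=\frac{\sin^2\alpha}{2\lambda_c\cos^2\alpha+\sin^2\alpha}.\tag{3}$$

Its score, and the predicted score at angle $\phi$, are

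$$
\begin{aligned}
T&=b_1\langle Qq,z\rangle+\sum_ca_c\|P_cQq\|^2,\\
\mu(\phi)&=b_1\cos\phi\,\langle x,z\rangle+\sum_ca_c\Big(\cos^2\phi\,\|P_cx\|^2+\sin^2\phi\,\frac{\operatorname{tr}P_c}d\Big).
\end{aligned}
$$

The kernel is

$$K_\lambda(q,v)=\cos\hat\phi,\qquad \hat\phi=\alpha+\frac{T-\mu(\alpha)}{\mu'(\alpha)},\tag{4}$$

where $\hat\phi$ is clipped to $[\alpha-d^{-1/4},\alpha+d^{-1/4}]\cap[0,\pi]$. If $\mu'(\alpha)=0$, we take $\hat\phi=\alpha$.

Remarks. (1) **(Geometry)** By (2), $v$ resembles a typical point of an ellipsoid with center $Q^\top z$ and squared semi-axes $\lambda_c$.

(2) **(Relation to $K_S^2$)** For $N=1$, the score is an affine function of $\langle q,Q^\top z\rangle$. This is the reference-vector statistic, with $\sin^2\psi\to\lambda_1$.

## 4 Analysis of Probability Guarantees

**Definition 4.1.** A kernel is *$\sigma$-sensitive* if it satisfies (1). Let $R^*(\sigma)$ be the infimum of the rates of such kernels. Put $\sigma_\uparrow(\theta)=\inf_{\theta\le\theta'<\pi/2}\sigma(\theta')$ and

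$$\Lambda(\sigma)=\frac12\int_0^{\pi/2}\frac{r'(\theta)\,d\theta}{r(\theta)+\sigma(\theta)^2},\qquad r(\theta)=\frac{\sin^2\theta}{1+\cos^2\theta}.\tag{5}$$

A function $f$ on an interval is *operator monotone* if $A\preceq B$ implies $f(A)\preceq f(B)$ for Hermitian matrices of every size with eigenvalues in that interval.

**Theorem 4.2.** Let $\sigma$ be a profile.

1. We have $\Lambda(\sigma)\le\Lambda(\sigma_\uparrow)\le R^*(\sigma)\le2\Lambda(\sigma_\uparrow)$. The constant $2$ cannot be lowered.
2. If $\sigma(\theta)^2=f(\tan^2\theta)$ with $f$ operator monotone on $(0,\infty)$, then $R^*(\sigma)=\Lambda(\sigma)$. When finite, this rate is attained by reference-ellipsoid kernels with $o(d)$ time per test.
3. Conversely, if $R^*(\sigma)=\Lambda(\sigma)<\infty$, then $\sigma^2$ is an operator monotone function of $\tan^2\theta$.

The upper bound in part 2 rests on the next lemma. Both results are proved in the Appendix.

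**Lemma 4.3.** With the configuration of Section 5, $K_\lambda$ has rate $-\frac12\overline{\ln\lambda}$. For any sequence of pairs with angles $\phi_d\to\theta\in(0,\pi)$,

$$\sqrt d\,(\hat\phi-\phi_d)\Rightarrow\mathcal N(0,\sigma_\lambda(\theta)^2),\qquad \sigma_\lambda(\theta)^2=\frac{\overline{b\lambda}}{\overline{b(1-\lambda)}},\tag{6}$$

where $b$ is given by (3) at $\alpha=\theta$. Moreover, $K_\lambda$ is $\sigma_\lambda$-sensitive.

Remarks. (1) **(Three means)** The rate is determined by the geometric mean of the spectrum. The ratio $\sigma_\lambda^2/(1+\sigma_\lambda^2)$ moves from the harmonic mean at $\theta=0$ to the arithmetic mean at $\theta=\pi/2$.

(2) **(Obtuse thresholds)** The lower bound uses only acute thresholds. The kernel $K_\lambda$ serves all of $(0,\pi)$, with $\sigma_\lambda(\pi-\theta)=\sigma_\lambda(\theta)$.

(3) **(Gaussian tails are not needed)** The lower bound uses (1) only through the following consequence: for each constant $C$, locally uniformly in $\phi$,

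$$\mathbb E\min\{C,\ d(\arccos K-\phi)^2\}\le\sigma(\phi)^2+o(1).$$

An inner product estimate with mean squared error at most $c/d$ satisfies this with $\sigma^2=c/\sin^2\theta$. Then $\sigma_\uparrow^2=c$, and we recover the converse $R\ge\frac12\ln(1+1/c)$ of Balasubramanian et al.

(4) **(The thresholds must be treated together)** Let $\sigma=\beta\sin\theta$. Any one threshold known in advance can be served at rate $\frac12\ln(1+\beta^{-2})$, by a single layer of the code in Appendix A.5. Yet $\Lambda(\sigma)=\infty$. Hence no lower bound for individual thresholds implies Theorem 4.2.

## 5 Implementation and Complexity Analysis

We keep the multi-level structure of Lu, Xiao and Ishikawa. Let $k=\lceil\sqrt{\ln d}\,\rceil$, and pad with fewer than $k$ zeros so that $d=Lk$. Partition $\{1,\dots,k\}$ into sets $I_c$ of size $p_ck+O(1)$, with $1\in I_1$. The projection $P_c$ keeps the coordinates $I_c$ in each of the $L$ levels. Put $\ell=\sqrt{1-\bar\lambda}$ and $z=(\ell/\sqrt L)(e_1,\dots,e_1)$. For $w\in\mathbb S^{k-1}$, define

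$$\operatorname{err}(w)=|w_1-\ell|+\sum_c\Big|\sum_{j\in I_c\setminus\{1\}}w_j^2-p_c\lambda_c\Big|.$$

> **Algorithm 1: Selection of the reference ellipsoid**
>
> **Seed:** a Haar rotation $H$ of $\mathbb R^d$, and $m=\lceil\exp(-\frac k2\overline{\ln\lambda}+\sqrt k)\rceil$ independent Haar matrices $O_j\in O(k)$.
>
> 1. Split $Hv$ into levels $v_1,\dots,v_L\in\mathbb R^k$.
> 2. For each $i$, store an index $j_i$ minimizing $\operatorname{err}(O_jv_i/\|v_i\|)$.
> 3. Set $Q=\operatorname{diag}(O_{j_1},\dots,O_{j_L})H$.

**Lemma 5.1.** For a fixed spectrum, encoding a vector and preparing a query each take $d^{1+o(1)}$ operations, besides the rotation and the pilot projections. Each test then takes $O(NL+d^{2/3})=o(d)$ operations.

*Proof.* Applying every $O_j$ to every level costs $O(mkd)$, and $m=d^{o(1)}$. For each level $q_i$ of $Hq$ and each $j$, tabulate the first coordinate of $O_jq_i$ and its squared norm on each $I_c$. A test adds up $(N+1)L$ entries, compares the pilot signs, and evaluates (4). ∎

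## 6 Applications to Similarity Search

### 6.1 Improvement on Reference-Angle Kernels

Nonnegative operator monotone functions are closed under sums, positive multiples, and powers with exponent in $[0,1]$. As functions of $t=\tan^2\theta$, they include the constants, $\tan^2\theta$, $\sin^2\theta=t/(1+t)$, and the squared distance $2-2\cos\theta=2-2(1+t)^{-1/2}$. They also include $\theta^2$, because $\arctan\sqrt t$ maps the upper half-plane into the first quadrant (see Appendix A.1). Theorem 4.2 gives the exact rate whenever $\sigma^2$ is built from these.

**Corollary 6.1.** For any configurations $S$ with acute reference angles, a $\sigma$-sensitive kernel $K_S^2$ has rate at least $\frac12\ln(1+1/\inf\sigma^2)$. In particular:

1. For $\sigma=\beta\theta^a$ with $\beta>0$ and $0<a<1$, the optimal rate is $\Lambda(\sigma)<\infty$, whereas no finite rate suffices for $K_S^2$.
2. For $\sigma^2=\eta+\beta\theta^2$ with $\beta>0$ fixed and $\eta\to0$, the optimal rate is $\Lambda(\sigma)=\frac{\ln(1/\eta)}{2(1+2\beta)}+O(1)$. The kernel $K_S^2$ needs at least $1+2\beta-o(1)$ times as much.

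*Proof.* A union bound over caps gives $\mathbb P[\psi\le\psi_0]\le|S|\sin^{d-1}\psi_0$. At rate $R$, therefore, $\cot^2\psi\le e^{2R}-1+o_P(1)$. The false positive probability in Lemma 1.2 increases with $\psi$, so (1) forces $\sigma(\theta)^{-2}\le e^{2R}-1$ for every $\theta$. The examples follow from (5) and $\theta^2=2r+O(r^2)$. ∎

Since $\Lambda$ is strictly decreasing in $\sigma$, no kernel of the same rate can improve an optimal profile of Theorem 4.2(2) at one threshold without losing at another. The ideal reference-angle kernel is one member of this infinite-dimensional family of unimprovable kernels.

### 6.2 Probabilistic Routing

Let $w$ be a neighbor of a visited node $v$ in a similarity graph, and let $e=w-v$. The condition $\|w-q\|<\delta$ is equivalent to

$$\langle e,q\rangle>\tfrac12(\|w\|^2+\|q\|^2-\delta^2)-\langle v,q\rangle.$$

Given the norms, this compares the angle between $e$ and $q$ with a threshold $\theta$ known at query time. Sketch $e/\|e\|$ by $K_\lambda$, and accept when $\hat\phi\le\theta+\sigma_\lambda(\theta)\Phi^{-1}(1-\epsilon)/\sqrt d$. By Lemma 4.3, every such neighbor passes with probability at least $1-\epsilon-o(1)$, for $\theta$ in compact subsets of $(0,\pi)$. Neither $\delta$ nor $\epsilon$ is needed at indexing time.

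## 7 Conclusions

The storage needed to serve all angle thresholds is at least $\Lambda(\sigma)$ per coordinate. When this is finite, equality holds precisely for operator monotone profiles, where reference ellipsoids are optimal. For the remaining profiles we know the rate within a factor of two, and its exact value is open in general. Unlike Lemma 1.2, our guarantees are asymptotic in $d$, and we have not evaluated the kernels experimentally.

## Appendix A: Proofs

### A.1 Notation and Standard Facts

For a profile $\sigma$, define $D(s)=\sigma(\theta)^2$ at $s=\frac12\tan^2\theta$. Put

$$j(s,D)=\frac1{(1+s)(s+(1+s)D)}=\frac1{s+D/(1+D)}-\frac1{1+s}.$$

Since $r(\theta)=s/(1+s)$, formula (5) becomes

$$\Lambda(\sigma)=\frac12\int_0^\infty j(s,D(s))\,ds.\tag{7}$$

We use the following facts.

**Löwner's theorem** (Löwner, 1934). For a real function $f$ on an open interval $I$, these are equivalent:

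- $f$ is operator monotone.
- $f$ is $C^1$, and every matrix $\big[\frac{f(s_i)-f(s_l)}{s_i-s_l}\big]_{i,l}$, with diagonal entries $f'(s_i)$, is positive semidefinite.
- $f$ extends analytically to $I\cup(\mathbb C\setminus\mathbb R)$ with $\operatorname{Im}f\ge0$ in the upper half-plane.

**Stieltjes representation** (Schilling et al., 2012, Chapters 7 and 12). If $f>0$ is operator monotone on $(0,\infty)$, then $1/f(s)=c+\int_{[0,\infty)}\frac{\nu(d\lambda)}{s+\lambda}$ for some $c\ge0$ and some positive measure $\nu$.

**De Bruijn's identity** (Stam, 1959). Let $X$ have finite second moment, and let $B$ be an independent standard Brownian motion. For $s>0$, the derivative of the differential entropy of $X+B_s$ is half its Fisher information.

**Diagonalization.** Suppose kernels of rates $R_n$ satisfy (1) for profiles $\sigma_n$, on compact intervals exhausting $(0,\pi/2)$, and $\sigma_n\to\sigma$ locally uniformly. Use the $n$-th kernel in dimension $d$, with $n=n(d)\to\infty$ slowly enough. This gives a $\sigma$-sensitive kernel of rate at most $\limsup R_n$. In particular, the infimum $R^*(\sigma)$ is attained when it is finite.

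### A.2 The Lower Bound in Theorem 4.2(1)

Let $X\sim\mathcal N(0,I_d)$ and $Y_s=X+B_s$, with $X$, $B$ and the seed independent. Let $W$ consist of the seed and the sketch of $X/\|X\|$. Define

$$V_s=\frac{\mathbb E[B_s\mid W,Y_s]}s,\qquad V_s^\perp=V_s-\frac{Y_s}{1+s}.$$

The vector $V_s$ is minus the gradient of the log-density of $Y_s$ given $W$. For smooth vector fields $h$ with bounded derivative, Gaussian integration by parts gives

$$\mathbb E\langle V_s,h(W,Y_s)\rangle=\mathbb E\operatorname{div}_yh(W,Y_s).\tag{8}$$

Taking $h=y$ shows $\mathbb E\langle V_s^\perp,Y_s\rangle=0$. Hence $\mathbb E\|V_s^\perp\|^2=\mathbb E\|V_s\|^2-d/(1+s)$. As $\mathbb E\|V_s\|^2\le d/s$, there is a unique $D_d(s)\in[0,\infty]$ with

$$\mathbb E\|V_s^\perp\|^2=d\cdot j(s,D_d(s)).$$

**Lemma A.1.** The function $D_d$ is nondecreasing, and $\frac12\int_0^\infty j(s,D_d(s))\,ds\le d^{-1}\ln M_d$.

*Proof.* Apply de Bruijn's identity with and without conditioning on $W$. For $0<s_1<s_2$,

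$$\frac12\int_{s_1}^{s_2}\mathbb E\|V_s^\perp\|^2ds=I(W;Y_{s_1})-I(W;Y_{s_2})\le\ln M_d.$$

Monotonicity is Stam's inequality. For $s<s'$, the vectors $V_s$ and $(B_{s'}-B_s)/(s'-s)$ are orthogonal in $L^2$, and both have conditional mean $V_{s'}$ given $(W,Y_{s'})$. Jensen's inequality for their best convex combination gives

$$\frac d{\mathbb E\|V_{s'}\|^2}\ge\frac d{\mathbb E\|V_s\|^2}+s'-s.$$

It remains to note that $d/\mathbb E\|V_s\|^2-s=D_d(s)/(1+D_d(s))$. ∎

Call $F(W,y)$ a *normalized statistic at time $\tau$* if it is bounded, depends on $y$ only through $y/\|y\|$, and $\frac{d}{d\tau}\mathbb EF(W,Y_\tau)=\sqrt d$ at that time. Suppressing the argument $W$, put

$$g(y,u)=\mathbb E_B F(W,y+B_u),\qquad G_s=\nabla g(Y_s,\tau-s)\quad(0<s<\tau).$$

Let $\Pi_s$ be the orthogonal projection onto the span of $V_s^\perp$ and $Y_s$, in the $L^2$ space of random vectors.

**Lemma A.2.** Let $F$ and $\tilde F$ be normalized statistics at times $\tau$ and $\tilde\tau$. Define

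$$c_n(F,\tilde F)=\frac1{n!}\mathbb E\langle\nabla^{n+1}g(X,\tau),\nabla^{n+1}\tilde g(X,\tilde\tau)\rangle,\qquad c_n=c_n(F,F).$$

For $0<s<\min(\tau,\tilde\tau)$,

$$\mathbb E\langle G_s,\tilde G_s\rangle=\sum_{n\ge0}c_n(F,\tilde F)s^n,\tag{9}$$

$$\mathbb E\langle\Pi_sG_s,\Pi_s\tilde G_s\rangle=4(1+\tau)(1+\tilde\tau)D_d(s)+4(s+\tau\tilde\tau),\tag{10}$$

$$\operatorname{Var}F(W,Y_\tau)\ge2\tau^2+\sum_{n\ge0}\frac{c_n\tau^{n+1}}{n+1}.\tag{11}$$

*Proof.* Given $(X,W)$, the mean of $\nabla^{n+1}g(Y_s,\tau-s)$ is $\nabla^{n+1}g(X,\tau)$. Parseval's identity for the Hermite expansion in $B_s$ gives (9).

The function $g$ satisfies $\Delta g=2\partial_ug$. It also satisfies $g(ay,a^2u)=g(y,u)$ for $a>0$, so $\langle y,\nabla g\rangle=-2u\,\partial_ug$. Normalization says that $\mathbb E\,\partial_ug(Y_s,\tau-s)=\sqrt d$. Using (8), we get $\mathbb E\langle V_s,G_s\rangle=2\sqrt d$ and

$$\mathbb E\langle Y_s,G_s\rangle=-2(\tau-s)\sqrt d,\qquad \mathbb E\langle V_s^\perp,G_s\rangle=2\sqrt d\,\frac{1+\tau}{1+s}.$$

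In particular $D_d(s)<\infty$. Since $V_s^\perp$ and $Y_s$ are orthogonal, the left side of (10) equals

$$4(1+\tau)(1+\tilde\tau)\Big(D_d(s)+\frac s{1+s}\Big)+\frac{4(\tau-s)(\tilde\tau-s)}{1+s},$$

which simplifies to the right side.

By Parseval again, the sum in (11) is $\mathbb E\operatorname{Var}(F\mid X,W)$. The rest of the variance is $\operatorname{Var}g(X,\tau)$. Scaling $X$ does not change $W$, so differentiating $\mathbb Eg(aX,\tau)$ at $a=1$ gives

$$\mathbb E[(\|X\|^2-d)\,g(X,\tau)]=\mathbb E\langle X,\nabla g(X,\tau)\rangle=-2\tau\sqrt d.$$

As $\operatorname{Var}\|X\|^2=2d$, Cauchy–Schwarz yields $\operatorname{Var}g(X,\tau)\ge2\tau^2$. ∎

A sensitive kernel may be biased. The next lemma removes the effect of the bias by averaging over nearby angles.

**Lemma A.3.** Let $K$ be $\sigma$-sensitive, $\theta\in(0,\pi/2)$ and $t=\tan^2\theta$. For large $d$, there are normalized statistics $F_d$ at times $\tau_d\ge t$, with $\tau_d\to t$ and

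$$\limsup_d\operatorname{Var}F_d(W,Y_{\tau_d})\le4t^2(1+t)+4t(1+t)^2\sigma(\theta)^2.$$

*Proof.* Fix a large $A$. For $u\in[0,A]$, put $\theta_u=\theta+u/\sqrt d$ and $\tau(u)=\tan^2\theta_u$. Let $\phi$ be the angle between $X$ and $Y_{\tau(u)}$, and let $U=\sqrt d(\phi-\theta)$. We have

$$\cot\phi=\frac{\|X\|\cot\theta_u+\zeta}{\chi},$$

where $\|X\|$, $\zeta\sim\mathcal N(0,1)$ and $\chi\sim\chi_{d-1}$ are independent. Given $(\|X\|,\chi)$, the variable $\sqrt d(\cot\phi-\cot\theta)$ is normal. Its variance tends to $1$, and its mean converges in law to $\mathcal N(-u/\sin^2\theta,\cot^2\theta)$. This variable therefore converges in total variation. After a smooth change of variables, $U\to\mathcal N(u,\sin^2\theta)$ in total variation.

Evaluate $K$ on the directions of $Y_{\tau(u)}$ and $X$. Let $F$ be $\sqrt d(\arccos K-\theta)$ clipped to $[-C_0,C_0]$, and put

$$\beta_d(x)=\mathbb E[F-x\mid U=x],\qquad\omega_d(x)=\mathbb E[(F-x)^2\mid U=x].$$

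Outside the range of $U$, use $F=0$ in these definitions. Given their angle, the two directions form a uniform pair independent of the seed. Hence $\beta_d$ and $\omega_d$ do not depend on $u$.

Apply (1) at the thresholds $\phi\pm y/\sqrt d$ for $0<y\le2C_0$, and integrate the tails. This gives $\omega_d(x)\le\sigma(\theta)^2+o(1)$ uniformly for $|x|\le C_0$. For other $x$, we have $\omega_d(x)\le4x^2$. Let $\gamma$ be the $\mathcal N(0,\sin^2\theta)$ density. For $C_0$ large in terms of $A$, and all large $d$,

$$(\beta_d*\gamma)^2\le\omega_d*\gamma\le\sigma(\theta)^2+1/A\quad\text{on }[0,A].$$

Since $F$ is bounded, total variation convergence gives

$$
\begin{aligned}
f(u):=\mathbb E_uF&=u+(\beta_d*\gamma)(u)+o(1),\\
\mathbb E_u(F-u)^2&=\sin^2\theta+(\omega_d*\gamma)(u)+2\sin^2\theta\,(\beta_d*\gamma)'(u)+o(1).
\end{aligned}
$$

The error terms are bounded and vanish for each $u$. For large $d$, it follows that

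$$\frac1A\int_0^Af'(u)\,du\ge1-O(1/A),\qquad\frac1A\int_0^A\operatorname{Var}_uF\,du\le\sin^2\theta+\sigma(\theta)^2+O(1/A).$$

By Cauchy–Schwarz, some $u\in[0,A]$ has $f'(u)>0$ and

$$\operatorname{Var}_uF/f'(u)^2\le\sin^2\theta+\sigma(\theta)^2+O(1/A).$$

Multiplying $F$ by $\sqrt d\,\tau'(u)/f'(u)$ normalizes it at time $\tau(u)$. We have $d\,\tau'(u)^2\to4t(1+t)^2$ and $\sin^2\theta=t/(1+t)$. Letting $A\to\infty$ slowly with $d$ proves the lemma. ∎

**Proof of the lower bound.** Take the statistics of Lemma A.3, and put $s=t/2$. We compare the series in (11) with (9) at this midpoint. The difference $\frac1{n+1}-2^{-n}$ vanishes for $n=0,1$, and is at least $\frac1{4(n+1)}$ for $n\ge2$. Since $\tau_d\ge t$, equations (9)–(11) give

$$
\begin{aligned}
\operatorname{Var}F_d\ge{}&4t^2(1+t)+4t(1+t)^2D_d(s)\\
&+t\,\mathbb E\|G_s-\Pi_sG_s\|^2+\frac14\sum_{n\ge2}\frac{c_nt^{n+1}}{n+1}.
\end{aligned}\tag{12}
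$$

The second line is nonnegative. Comparison with Lemma A.3 yields

$$\limsup_dD_d(s)\le D(s)\qquad\text{for every }s>0.\tag{13}$$

Because $D_d$ is nondecreasing, the right side can be replaced by $\inf_{s'\ge s}D(s')$. Lemma A.1, Fatou's lemma and (7) now show that the rate is at least $\Lambda(\sigma_\uparrow)\ge\Lambda(\sigma)$. ∎

### A.3 Proof of Theorem 4.2(3)

Take a $\sigma$-sensitive kernel of rate $\Lambda(\sigma)<\infty$. By (13) and dominated convergence,

$$\int_0^\infty\big(j(s,D(s))-j(s,D_d(s))\big)_+\,ds\to0.$$

Together with Lemma A.1, this shows that $j(\cdot,D_d)\to j(\cdot,D)$ in $L^1$. Pass to a subsequence along which $D_d\to D$ on a set $\mathcal E$ of full measure. Fix an interval $I=(s_0,2s_0)$.

**Step 1: Equality in (12).** Let $s_i\in I\cap\mathcal E$ and $t_i=2s_i$, so that $I\subset(0,t_i)$. Let $F^i$ be the statistics of Lemma A.3 for $t_i$, and write $c_n^{il}=c_n(F^i,F^l)$. Both terms in the second line of (12) must vanish in the limit. Hence

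$$\mathbb E\|G^i_{s_i}-\Pi_{s_i}G^i_{s_i}\|^2\to0,\qquad\sum_{n\ge2}c_n^{ii}s^n\to0\quad(s\in I).\tag{14}$$

The second limit uses $\sup_n(n+1)(s/t_i)^n<\infty$. By (11), $c_0^{ii}$ and $c_1^{ii}$ are bounded. For any finite set of points $s_i$, we may thus assume that all $c_0^{il}$ and $c_1^{il}$ converge, to limits $C_0^{il}$ and $C_1^{il}$.

**Step 2: Concavity.** By (9), (10) and (14),

$$C_0^{ii}+C_1^{ii}s\ge4(1+t_i)^2D(s)+4(s+t_i^2)$$

on $I\cap\mathcal E$, with equality at $s_i$. By continuity, the inequality holds on all of $I$. So the continuous function $D$ is touched from above by affine functions at a dense set of points, and is concave on $I$. If $D$ is differentiable at $s_i$, then

$$C_1^{ii}-4=4(1+t_i)^2D'(s_i).\tag{15}$$

**Step 3: Löwner matrices are Gram matrices.** Let $s_i\ne s_l$. At $s=s_i$ or $s=s_l$, one of $G_s^i,G_s^l$ lies within $o(1)$ of the range of $\Pi_s$, and the other is bounded in $L^2$. The terms $n\ge2$ in (9) vanish by (14) and Cauchy–Schwarz. Therefore

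$$C_0^{il}+C_1^{il}s=4(1+t_i)(1+t_l)D(s)+4(s+t_it_l)\qquad(s=s_i,s_l).$$

Subtracting the two equations gives

$$C_1^{il}-4=4(1+t_i)(1+t_l)\frac{D(s_i)-D(s_l)}{s_i-s_l}.\tag{16}$$

Normalization gives $\mathbb E\operatorname{tr}\nabla^2g^i=2\sqrt d$ for the Hessians defining $c_1^{il}$. Thus $[c_1^{il}-4]$ is the Gram matrix of the random matrices $\nabla^2g^i-(2/\sqrt d)I_d$. By (15) and (16), the Löwner matrix of $D$ is positive semidefinite at any finite set of differentiability points in $I\cap\mathcal E$.

**Step 4: Conclusion.** The concave function $D$ is locally Lipschitz. Convolve it with a smooth probability density of small support. Each Löwner matrix of the result is an average of Löwner matrices of $D$ at translated points, and almost all of these are positive semidefinite. By Löwner's theorem, the convolution is operator monotone on a slightly smaller interval. Shrinking the support shows that $D$ is operator monotone on $I$.

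The analytic extensions from overlapping intervals $I$ agree. Hence $D$ is operator monotone on $(0,\infty)$. ∎

### A.4 Proofs of Lemma 4.3 and Theorem 4.2(2)

**The sketch.** Put $R=-\frac12\overline{\ln\lambda}$. The indices cost $L\ln m=dR+o(d)$ nats, and the rest of the sketch costs $o(d)$.

For uniform $w\in\mathbb S^{k-1}$, the variables $w_1^2$ and $y_c=\sum_{j\in I_c\setminus\{1\}}w_j^2$ have a Dirichlet law. By Stirling's formula, its density on compact subsets of the open simplex is

$$\exp\Big(\frac k2\sum_cp_c\ln\frac{y_c}{p_c}+O(\ln k)\Big).$$

Integrating over $|y_c-p_c\lambda_c|\le1/k$ and $w_1>0$ shows that $\operatorname{err}(w)=O(1/k)$ with probability at least $e^{-kR-O(\ln k)}$. Since $m\ge e^{kR+\sqrt k}$ and $\operatorname{err}$ is bounded, the error selected in each level has expectation $o(1)$. Also,

$$\mathbb E\sum_i(\|v_i\|-L^{-1/2})^2\le L^2\operatorname{Var}\|v_1\|^2\le2/k.$$

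Thus $x$ is within $o_P(1)$ of the vector with levels $O_{j_i}v_i/(\sqrt L\|v_i\|)$. Averaging over levels proves (2).

**The slope.** Let $\phi_d\to\theta\in(0,\pi)$. Each pilot sign disagrees with probability $\phi_d/\pi$, so $\alpha-\phi_d=O_P(d^{-1/3})$. In the limits below, $a_c$ and $b_c$ are evaluated at $\theta$. By (2), $\|P_cx\|^2\to p_c\lambda_c+\ell^2\mathbf 1_{c=1}$. Differentiating $\mu$ gives

$$\mu'(\alpha)\to-\sin\theta\,\big(\ell^2-2\cos\theta\,\overline{a(1-\lambda)}\big)=-\sin\theta\;\overline{b(1-\lambda)}.\tag{17}$$

The weights $b_c$ are positive and nonincreasing in $\lambda_c$. Hence $\overline{b\lambda}\le\bar b\,\bar\lambda<\bar b$, and the limit is nonzero.

**The noise.** Condition on $Hv$, the matrices $O_j$ and the pilot. Then $Qq=x\cos\phi_d+\xi\sin\phi_d$, where $\xi$ is uniform on the unit sphere of $x^\perp$. With $\mathsf A=\sum_ca_cP_c$ and $\mathsf B=\sum_cb_cP_c$,

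$$T-\mu(\phi_d)=\sin\phi_d\,\langle\xi,\ b_1z+2\cos\phi_d\,\mathsf Ax\rangle+\sin^2\phi_d\Big(\xi^\top\mathsf A\xi-\frac{\operatorname{tr}\mathsf A}d\Big).$$

The vector in the linear term is $x-\mathsf B(x-z)+o_P(1)$. By (2), its component orthogonal to $x$ has squared norm tending to $\overline{b^2\lambda}-(\overline{b\lambda})^2$.

Write $\xi$ as the normalized projection onto $x^\perp$ of a standard Gaussian vector $\Gamma$. After multiplication by $\sqrt d$, and up to $o_P(1)$, the inner product is a linear form in $\Gamma$. Likewise, the last bracket is $d^{-1/2}\Gamma^\top(\mathsf A-d^{-1}\operatorname{tr}\mathsf A\cdot I)\Gamma$. The linear form involves only one direction in each of the $N$ subspaces. Deleting these directions changes the quadratic form by $o_P(1)$, so the two terms are asymptotically independent. By the central limit theorem,

$$\sqrt d\,(T-\mu(\phi_d))\Rightarrow\mathcal N(0,\Sigma\sin^2\theta),\qquad \Sigma=\overline{b^2\lambda}-(\overline{b\lambda})^2+2\sin^2\theta\,(\overline{a^2}-\bar a^2).$$

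For $\theta\ne\pi/2$, put $s=\frac12\tan^2\theta$. Then $b_c\lambda_c=s(1-b_c)$, and the last term of $\Sigma$ is $s(\overline{b^2}-\bar b^2)$. Consequently

$$\Sigma=s\bar b(1-\bar b)-(\overline{b\lambda})^2=\overline{b\lambda}\cdot\overline{b(1-\lambda)}.$$

The final expression also holds at $\pi/2$, where $a_c=0$ and $b_c=1$.

**The estimate.** Taylor's formula gives $\mu(\phi_d)-\mu(\alpha)=\mu'(\alpha)(\phi_d-\alpha)+O_P(d^{-2/3})$. Rounding contributes $O(1/d)$, and clipping is inactive with probability $1-o(1)$. Dividing by (17) proves (6).

To check (1), it suffices to consider sequences of thresholds and angles that both converge. If the limits agree, apply (6). If they differ, clipping ensures $\hat\phi-\phi_d=o_P(1)$, so the decision is correct with probability $1-o(1)$. This proves Lemma 4.3. ∎

**Proof of Theorem 4.2(2).** By Appendix A.2, we may assume $\Lambda(\sigma)<\infty$ and need only the upper bound. The function $E=D/(1+D)$ is operator monotone with values in $(0,1)$. Apply the Stieltjes representation to $s+E(s)$. Since $s/(s+E(s))\to1$ as $s\to\infty$, the constant vanishes and the measure has mass one. So for some random variable $\lambda\ge0$,

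$$\frac1{s+E(s)}=\mathbb E\frac1{s+\lambda}.\tag{18}$$

This gives $\mathbb E\frac{s\lambda}{s+\lambda}=\frac{sE(s)}{s+E(s)}\le1$, and hence $\mathbb E\lambda\le1$. Substituting (18) into (7) gives $\Lambda(\sigma)=-\frac12\mathbb E\ln\lambda$. In particular, $\lambda>0$ almost surely.

Let $\mathcal F_n$ be increasing finite $\sigma$-fields generating that of $\lambda$, and put $\lambda^{(n)}=(1-1/n)\mathbb E[\lambda\mid\mathcal F_n]$ for $n\ge2$. The law of $\lambda^{(n)}$ is a spectrum, and $\lambda^{(n)}\to\lambda$ almost surely. By Jensen's inequality, its rate is at most $\Lambda(\sigma)+O(1/n)$.

For any spectrum, (6) and $b_c=s/(s+\lambda_c)$ give

$$s+\frac{\sigma_\lambda^2}{1+\sigma_\lambda^2}=s+\frac{\overline{b\lambda}}{\bar b}=\frac s{\bar b},$$

which is relation (18) for that spectrum. The profiles of the spectra $\lambda^{(n)}$ therefore converge to $\sigma$ locally uniformly. Diagonalize slowly enough that $N=o(k)$. The test time remains $o(d)$ by the count in Lemma 5.1. ∎

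### A.5 The Factor Two in Theorem 4.2(1)

We may assume $\Lambda(\sigma_\uparrow)<\infty$. Then $\sigma_\uparrow$ is a profile, and a $\sigma_\uparrow$-sensitive kernel is $\sigma$-sensitive. So assume that $\sigma$ is nondecreasing. The code below has exponential size, and we make no claim about its running time. We use that the cap $\{w\in\mathbb S^{d-1}:w_1\ge h\}$ has measure $(1-h^2)^{d/2}e^{o(d)}$ for fixed $h\in(0,1)$.

**Encoding.** Fix a grid $\pi/2>\theta_1>\dots>\theta_{n+1}>0$. Choose $0=\ell_0<\ell_1<\dots<\ell_n<1$ so that, for $i\ge1$, the number $\gamma_i=\ell_i^2/(1-\ell_i^2)$ exceeds $\sigma(\theta_{i+1})^{-2}$ by an arbitrarily small amount. Put $\gamma_0=0$ and $\kappa_i=(\ell_i^2-\ell_{i-1}^2)^{1/2}$.

For layer $i$, the seed contains $\lceil((1-\ell_{i-1}^2)/(1-\ell_i^2))^{d/2}\rceil$ independent Gaussian vectors. Project them orthogonally to $z_1,\dots,z_{i-1}$ and normalize them. Let $z_i$ be the candidate closest to $v$. Induction and the cap estimate give $\langle z_i,v\rangle\to\kappa_i$ in probability. The law of $(z_1,\dots,z_n)$ is invariant under rotations fixing $v$, so $\langle z_i,q\rangle=\kappa_i\cos\phi+o_P(1)$.

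Put $h_i^2=\kappa_i^2\cos^2\theta_i/(1-\ell_{i-1}^2\cos^2\theta_i)$ and fix a small $\eta>0$. Divide the indices of layer $i$ into bins of size $\lceil(1-h_i^2)^{-d/2}e^{-\eta d}\rceil$, and store the bin of $z_i$. Store also the pilot signs and, to precision $1/d$, the numbers $\langle v,u_i\rangle$, where $u_i=\ell_i^{-1}\sum_{l\le i}\kappa_lz_l$.

**Decoding.** Suppose $\phi\le\theta_i+o(1)$ and the earlier layers are known. The normalized projection of $q$ onto their orthogonal complement has inner product at least $h_i-o_P(1)$ with $z_i$. Given the winner, every other candidate is uniform conditioned on being farther from $v$. That event has probability at least $1/2$ whenever $\langle z_i,v\rangle>0$. By a union bound, $z_i$ is the member of its bin closest to $q$ with probability $1-o(1)$.

The decoder takes the largest $i$ with $\alpha\le\theta_i$, or $i=1$ if there is none, and recovers $u_i$. It estimates $\cos\phi$ by $\langle q,u_i\rangle/\langle v,u_i\rangle$, truncated to $[-1,1]$, and clips the resulting angle as in (4). This is a reference-angle kernel with $\tan^2\psi\to1/\gamma_i$. By rotational invariance, $\sqrt d$ times its angular error is asymptotically $\mathcal N(0,1/\gamma_i)$. The pilot is independent of the layers, and $1/\gamma_i\le\sigma(\theta_{i+1})^2$. Hence (1) holds on $[\theta_{n+1},\theta_1]$.

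**Rate.** Counting bins gives the rate

$$n\eta+\frac12\sum_{i=1}^n\ln\frac{1+\gamma_i\sin^2\theta_i}{1+\gamma_{i-1}\sin^2\theta_i}=n\eta+\frac12\int_0^{\theta_1}\frac{\sin2\theta\,d\theta}{\sin^2\theta+1/\gamma(\theta)}.$$

Here $\gamma(\theta)=\gamma_i$ on $(\theta_{i+1},\theta_i]$, and $\gamma(\theta)=\gamma_n$ below $\theta_{n+1}$. Let $\eta\to0$, refine and extend the grid, and diagonalize. We obtain

$$R^*(\sigma)\le\frac12\int_0^{\pi/2}\frac{\sin2\theta\,d\theta}{\sin^2\theta+\sigma(\theta)^2}\le2\Lambda(\sigma).$$

The last step uses $r\le\sin^2\theta$ and $r'=2\sin2\theta/(1+\cos^2\theta)^2\ge\frac12\sin2\theta$.

**Sharpness.** Fix $t=\tan^2\theta$. The sum in (11) is at least $\int_0^t\mathbb E\|\Pi_sG_s\|^2ds$ for the statistics of Lemma A.3. By (10), every $\sigma$-sensitive kernel thus satisfies $\limsup_d\frac1t\int_0^tD_d\le\sigma(\theta)^2$. For $s\le t$, we have $j(s,D)\ge1/((1+t)^2(t+D))$. Lemma A.1 and Jensen's inequality give

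$$R^*(\sigma)\ge\frac t{2(1+t)^2(t+\sigma(\theta)^2)}.$$

Let $\sigma=1$ on $(0,\theta]$, and let it increase so steeply afterwards that $\Lambda(\sigma)\le t/4+t^2$. This is possible because $r(\theta)\le t/2$. Then $R^*(\sigma)/\Lambda(\sigma)\to2$ as $t\to0$. ∎
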